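# Source Hypothesis Transfer without an Error Floor When Domain Attributes Span the Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source-free zero-shot domain adaptation predicts in a new domain using only the attributes and trained hypotheses of $T$ seen domains. The existing guarantee contains the average error of these hypotheses, which does not decrease with $T$. We remove this floor under three conditions. The sources maximize a well-specified likelihood with a known regularizer, their covariate distribution does not depend on the attributes, and the attributes determine the true parameter and move it in every direction. The learner knows neither the likelihood nor the covariate distribution. We first prove identifiability for any sample size per domain, under topological assumptions. We then treat affine attribute maps and locally log-concave analytic likelihoods with $d$ parameters and sufficiently small source error $\sigma$. For large $T$, the minimax risk over this class is of exact order $\sigma^2(\log T)^{d+2}/T$. For $d\ge2$, every method that reads the hypotheses only at the test input has worst-case squared error at least of order $\sigma^2$. The same floor holds for all methods if the attributes do not span the parameters, if they affect the covariates, or if the regularizer is unknown.

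**Keywords:** Hypothesis transfer learning, Zero-shot domain adaptation, Bias correction, Minimax rate

## 1 Introduction

A service that lists a new book or dish must predict how its users will respond before any response has been recorded. *Zero-shot domain adaptation* (ZSDA) treats each item as a domain and describes it by a vector of attributes [9,23]. When the records of earlier items cannot be shared, only the predictors fitted to them are available. Sakai [16] formulated this problem and proposed *model collaboration* (MC), which regresses the source predictions at a test input on the attributes.

The guarantee for MC has two terms. One vanishes as the number $T$ of seen domains grows, and the other is the average error of the source hypotheses. The second term reflects a real obstacle: a model fitted to $n$ examples is biased, and averaging does not reduce bias. The bias depends on the covariate distribution, which is withheld together with the data. Can many small hypotheses nevertheless replace the datasets behind them?

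In this paper, we show that the attributes themselves can reveal the bias. MC asks which hypothesis is typical for a given attribute. We ask the reverse: *at which attribute is a given hypothesis most frequent?* For maximum likelihood sources, the answer is exactly the attribute at which that hypothesis is true, if there is one.

Our results concern well-specified likelihoods, a known regularizer, and covariates whose law does not depend on the attribute.

1. **Identifiability (Theorem 2).** Suppose that the attributes cover a compact hypothesis space and that continuity, openness, uniqueness and support conditions hold. Then the joint law of attributes and hypotheses determines the true predictor of every domain. This holds for any $n$, without convexity or differentiability.
2. **Convergence rate (Theorem 6).** For spanning affine attribute maps and regular likelihoods with small source error $\sigma$, a one-pass method has risk $O(\sigma^2(\log T)^{d+2}/T)$ for large $T$. This covers logistic and Poisson regression with bounded, nondegenerate covariates, where $\sigma^2=1/n$ (Corollary 7).
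3. **Optimality (Theorem 8).** Over the regular class, this rate is optimal, including the power of the logarithm. For $d\ge2$, no method that uses only the source predictions at the test input escapes the floor. The conditions on spanning, covariates and the regularizer cannot be dropped.

**Table 1.** Worst-case squared error over the regular class of Section 5.1, for small $\sigma$ and large $T$. Each entry has matching upper and lower bounds.

| Setting | Optimal order |
|---|---|
| Source predictions at the test input only, as in MC ($d\ge2$) | $\sigma^2$ |
| Whole hypotheses (proposed method) | $\sigma^2(\log T)^{d+2}/T$ |
| Whole hypotheses, but non-spanning attributes, attribute-dependent covariates, or an unknown regularizer | $\sigma^2$ |

## 2 Related Work

Attribute-based ZSDA methods [9,23] train on source data. So does the varying-coefficient method of Chen and Mukherjee [3], for which minimax rates are known. Standard hypothesis transfer [10] avoids source data but uses a target sample. The closest work is [16], which uses neither.

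Source bias is also the obstacle in one-shot distributed estimation. Averaging $T$ local estimates has squared error $O(1/(nT)+n^{-2})$, and a subsampling correction lowers the second term to $n^{-3}$ [24]. Vanishing error at fixed $n$ is possible if the sources send specially designed messages [17]. Firth's correction [4] changes the source fit, and indirect inference [6] requires simulating the source experiment. Boharon and Dar [2] debias overparameterized least squares sources by a scalar factor, with guarantees for isotropic Gaussian inputs. We leave the sources unchanged and need no model of their inputs, but we require spanning attributes.

Lemma 1 below is elementary, and is close in spirit to classical formulas for the law of the maximum likelihood estimator [1,8]. Its dominating measure is Shtarkov's [19]. We are not aware of an earlier use of it to remove bias. Reversing the direction of a regression was proposed in zero-shot classification to reduce hubness [18]. Our estimator borrows from modal regression [11], local polynomial fitting and stochastic approximation [13]. Our perturbations follow lower bounds for mode estimation [7,21], and logarithmic losses are familiar from the estimation of analytic densities [5].

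## 3 Problem Setting and Background

### 3.1 Problem Setting

Attributes $a_1,\dots,a_T$ are drawn independently from a distribution $\eta$ on $\mathcal A$. As in [16], the attribute determines the true predictor, which we denote by $\theta^*(a)\in\Theta$. Independently for each $t$, domain $t$ holds a dataset $Z_t$ with law $P_{\theta^*(a_t)}$, where

$$P_\theta(dz)=L(z;\theta)\,\nu(dz)$$

on a standard Borel space. For $n$ labeled examples, $L(z;\theta)=\prod_i p(y_i\mid x_i,\theta)$, and the covariate law is part of $\nu$. The covariate law may vary randomly between domains, provided that it does so independently of the attribute. We discard datasets with $L(z;\cdot)\equiv0$.

### 3.2 Source Hypotheses

Each source runs regularized empirical risk minimization with the logarithmic loss. It releases $h_t=h(Z_t)$, where $h(\cdot)$ is measurable and

$$h(z)\in\operatorname*{argmax}_{\theta\in\Theta}\ \{\log L(z;\theta)-W(\theta)\}. \tag{1}$$

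The learner receives $(a_t,h_t)_{t\le T}$ and knows the regularizer $W$, which may be zero. It knows neither $L$ nor $\nu$. For $\Theta\subset\mathbb R^d$, its risk over unseen domains is

$$\mathcal R(\hat\theta)=\mathbb E\int\|\hat\theta(a)-\theta^*(a)\|^2\,\eta(da).$$

For linear hypotheses $x\mapsto x^\top\theta$, the mean squared prediction error at $x'$ is at most $\|x'\|^2\mathcal R(\hat\theta)$.

### 3.3 Model Collaboration

We call a method *fixed-input* if its prediction at $x'$ uses the hypotheses only through their values at $x'$. MC is of this form. For linear attribute models, the bound stated in [16, Corollary 3] is $2\xi_{\rm MTL}+O_p(T^{-1/2})$, where $\xi_{\rm MTL}$ is the average source error at $x'$.

To see the floor, let each source estimate a Gaussian mean from $n$ observations with $W(\theta)=\sqrt n\,\theta^2/2$. Then $\mathbb E[h_t\mid a_t]=\theta^*(a_t)/(1+n^{-1/2})$. Least squares MC converges to this shrunken function when $\theta^*$ is affine, and keeps a squared error of order $1/n$.

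## 4 Proposed Method

### 4.1 Reverse Model Collaboration

Consider two kinds of domain, whose coins land heads with probabilities $0.1$ and $0.3$. Each source tosses its coin once and reports the more likely of these two values. In domains of the second kind, 70% of the reports are wrong, so voting and averaging both fail. Yet each report is most frequent in the kind of domain where it is true.

The reason is general. If $W=0$, every dataset that produces $h$ has its likelihood maximized at $h$. The total probability of these datasets is therefore also maximized at $\theta=h$. With a regularizer, the logarithm of this probability has gradient $\nabla W(h)$ at $\theta=h$.

*Reverse model collaboration* (RMC) turns this into an estimating equation. Given a candidate for $\theta^*$ and a hypothesis $h$, it goes to the attributes at which the candidate equals $h$. There it estimates how the frequency of $h$ changes with the attribute, and corrects the candidate accordingly.

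### 4.2 Implementation

Let $\mathcal A$ be the unit ball of $\mathbb R^m$ with $m\ge d$. Write $\bar a=(a^\top,1)^\top$, and identify an affine map $a\mapsto Ba+b$ with the matrix $G=(B,b)$. Let $\sigma$ be the scale of the source error. Put

$$k=\lceil C_1\log T\rceil,\qquad N=\lfloor\sqrt T\rfloor,\qquad J=\big\lfloor\lfloor T/2\rfloor/N\big\rfloor .$$

The constant $\kappa$ below is the regularity constant of Section 5.1. The constants $C_1,\rho,c_0,\mu,j_0$ depend only on $\kappa,d,m$ and are fixed in the proofs.

**Initialization.** On the first $\lceil T/2\rceil$ domains, regress $h_t$ on $\bar a_t$ by least squares subject to $\|G\|_F\le\kappa\sqrt{d+1}$. Call the result $G_0=(B_0,b_0)$, and set

$$\mathcal K=\{G:\|G-G_0\|_F\le\rho\sigma\},\qquad H=\{h:\|h-b_0\|\le1/(16\kappa)\}.$$

Divide $JN$ of the remaining domains into $J$ batches of size $N$.

**Local coordinates.** Let $G\in\mathcal K$ with $B$ of rank $d$. Let $B^+$ be the pseudoinverse of $B$, and let the columns of $V_B$ be a measurably chosen orthonormal basis of $\ker B$. For $(u,v)\in[-1,1]^d\times[-1,1]^{m-d}$, define

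$$\Psi_h(u,v)=B^+(h+\sigma u-b)+\frac{V_Bv}{4\sqrt m}.$$

The candidate $G$ maps $\Psi_h(u,v)$ to $h+\sigma u$. We call the image of $\Psi_h$ the *box* of $h$. For a differentiable function $F$ on the cube $[-1,1]^m$, define the $d\times(m+1)$ matrix

$$\mathcal D_h(F)=\operatorname{avg}_v\Big[\big(\nabla_uF(0,v)-\sigma\nabla W(h)\,F(0,v)\big)\,\bar\Psi_h(0,v)^\top\Big],$$

where $v$ is uniform on $[-1,1]^{m-d}$.

**Weights.** Let $\bar\eta=\eta$ if $\eta$ is known. Otherwise, let $\bar\eta$ be the empirical distribution of the attributes in the current batch. Let $\mathbf p$ be the vector of products of Legendre polynomials of degree at most $k$ in each variable, orthonormal for the uniform distribution on the cube. For $a$ in the box, set

$$\Gamma_h=\int_{\rm box}(\mathbf p\mathbf p^\top)(\Psi_h^{-1}a')\,\bar\eta(da'),\qquad \omega_G(a,h)=\sigma^d\,\mathcal D_h\big(\mathbf p(\cdot)^\top\Gamma_h^{-1}\mathbf p(\Psi_h^{-1}a)\big).$$

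We use this formula only if $h\in H$, $B$ has rank $d$, $a$ lies in the box, and

$$c_0\sigma^dI\preceq\Gamma_h\preceq c_0^{-1}\sigma^dI. \tag{2}$$

In all other cases, $\omega_G(a,h)=0$.

**Updates.** For $j=0,\dots,J-1$, compute

$$\hat D_j=\frac1N\sum_{t\in\text{batch }j}\omega_{G_j}(a_t,h_t),\qquad G_{j+1}=\Pi_{\mathcal K}\big(G_j-\gamma_j\sigma\hat D_j\big),\qquad\gamma_j=\frac2{\mu(j+j_0)},$$

where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. The output is $\hat\theta(a)=G_J\bar a$. Each domain requires solving one linear system of size $(k+1)^m$.

## 5 Theoretical Analysis

### 5.1 Notations and Assumptions

We use the measure $\mathsf S(dz)=L(z;h(z))\,\nu(dz)$, for which

$$P_\theta(dz)=\frac{L(z;\theta)}{L(z;h(z))}\,\mathsf S(dz). \tag{3}$$

For identifiability, we assume the following.

- **(I1)** $\Theta$ is a compact metric space and $W$ is continuous. $\mathcal A$ is a separable metric space on which $\eta$ has full support.
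- **(I2)** $L(z;\cdot)$ is continuous, $\sup_\theta L(\cdot;\theta)$ is $\nu$-integrable, and the maximizer in (1) is unique for $\nu$-almost every $z$.
- **(I3)** $\theta^*$ is continuous, open and onto $\Theta$. The marginal law of $h_t$ has full support.

The integrability in (I2) is automatic for $n$ examples with finitely many labels.

For convergence rates, we use different assumptions. Let $\Theta\subset\mathbb R^d$, $m\ge d$, $\kappa\ge2$ and $R\ge1$. A problem is *$(\sigma,\kappa,R)$-regular* if the following hold.

- **(A1)** $\eta$ has a density with values in $[1/\kappa,\kappa]$ on the unit ball $\mathcal A\subset\mathbb R^m$. Also, $\theta^*(a)=B^*a+b^*$ with $\|B^*\|,\|b^*\|\le\kappa$.
- **(A2)** *Spanning.* The $d$-th singular value of $B^*$ is at least $1/\kappa$.
- **(A3)** $\mathbb E_\theta\|h-\theta\|^4\le(\kappa\sigma)^4$ for all $\theta\in\theta^*(\mathcal A)$.
- **(A4)** On $U=\{\theta:\|\theta-b^*\|\le1/\kappa\}$, $W$ is differentiable and $\|\nabla W\|\le\kappa/\sigma$. Whenever $h(z)\in U$, the function
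$$f_z(u)=\log L(z;h(z)+\sigma u)-\log L(z;h(z))$$
is defined and concave on $\{\|u\|<R\}$. It extends holomorphically to $\{\|\operatorname{Re}u\|<R,\ \|\operatorname{Im}u\|<1/\kappa\}$, where $\|\nabla^2f_z\|\le\kappa$.
- **(A5)** Call $z$ *informative* if $h(z)\in U$ and $\nabla^2f_z\preceq-I/\kappa$ on $\{\|u\|<R\}$. If $\|\theta-b^*\|\le1/(2\kappa)$, then $P_\theta(Z\text{ is informative},\ \|h-\theta\|\le\kappa\sigma)\ge1/2$.

Matrix norms without a subscript are operator norms. We write $G^*=(B^*,b^*)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa,d,m$.

By (A1), $\mathbb E[\bar a\bar a^\top]\succeq2\lambda_0I$ for some $\lambda_0=\lambda_0(\kappa,m)>0$. We set

$$\rho=\kappa\sqrt{8/\lambda_0},\qquad R_0=2\sqrt d+4\rho+\kappa+1.$$

We use the following form of the matrix Chernoff inequality [20]. Let $X$ be a sum of independent positive semidefinite $K\times K$ matrices of norm at most $r$. Let $\mathbb EX$ have smallest and largest eigenvalues $\lambda_-$ and $\lambda_+$. Then $\frac12\lambda_-I\preceq X\preceq2\lambda_+I$, except with probability $2Ke^{-\lambda_-/(8r)}$.

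### 5.2 Identifiability

We begin with the exact form of the observation in Section 4.1. Let $\bar{\mathsf S}$ be the image of $\mathsf S$ under $z\mapsto h(z)$.

**Lemma 1.** *Assume (I1) and (I2). Under $P_\theta$, the hypothesis has a density $\Lambda(\cdot,\theta)$ with respect to $\bar{\mathsf S}$ with the following properties. For $\bar{\mathsf S}$-almost every $h$, the function $\Lambda(h,\cdot)$ is continuous, $\Lambda(h,h)=1$, and*

$$\Lambda(h,\theta)<e^{W(\theta)-W(h)}\quad\text{for all }\theta\ne h.$$

*Proof.* The measure $\mathsf S$ is finite by (I2), so it has regular conditional distributions $\mathsf S_h$ given $h(z)=h$. Put

$$\Lambda(h,\theta)=\int\frac{L(z;\theta)}{L(z;h)}\,\mathsf S_h(dz).$$

By (3), this is the required density. For almost every $h$, the measure $\mathsf S_h$ is carried by datasets whose unique maximizer in (1) is $h$. For these, the integrand equals one at $\theta=h$ and is less than $e^{W(\theta)-W(h)}$ elsewhere. Continuity follows by bounded convergence. □

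**Theorem 2.** *Let two problems satisfy (I1)–(I3) with the same $\mathcal A$, $\Theta$ and $W$, and with attribute maps $\theta_1$ and $\theta_2$. Their likelihoods, sample sizes and covariate laws may differ. If they induce the same law of $(a_t,h_t)$, then $\theta_1=\theta_2$.*

*Proof.* Let $M$ be the common law of $h_t$. For $i=1,2$, the joint law has density

$$\pi_i(h,a)=\frac{\Lambda_i(h,\theta_i(a))}{\int\Lambda_i(h,\theta_i(a'))\,\eta(da')}$$

with respect to $M\otimes\eta$. These densities agree almost everywhere and are continuous in $a$, and $\eta$ has full support. Hence there is a set $\Theta'$ with $M(\Theta')=1$ on which $\pi_1(h,\cdot)=\pi_2(h,\cdot)=:\pi(h,\cdot)$ and the conclusions of Lemma 1 hold for both problems. By (I3), $\Theta'$ is dense.

Let $\delta(a)=W(\theta_2(a))-W(\theta_1(a))$. Suppose that $\theta_1(a)=\theta_2(a')=h\in\Theta'$. Then $\pi(h,a)$ and $\pi(h,a')$ are positive, and

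$$1=\frac{\pi(h,a')}{\pi(h,a)}\cdot\frac{\pi(h,a)}{\pi(h,a')}=\Lambda_1(h,\theta_1(a'))\,\Lambda_2(h,\theta_2(a))\le e^{\delta(a)-\delta(a')}. \tag{4}$$

The inequality is strict unless $\theta_2(a)=h$.

Now let $\theta_1(a)=\theta_2(a')$ be arbitrary. For open neighborhoods $O\ni a$ and $O'\ni a'$, the set $\theta_1(O)\cap\theta_2(O')$ is open and nonempty, so it meets $\Theta'$. By (4) and continuity,

$$\theta_1(a)=\theta_2(a')\quad\Longrightarrow\quad\delta(a)\ge\delta(a'). \tag{5}$$

Suppose that $\delta(a^0)>0$ for some $a^0$. By surjectivity, choose $a^{j+1}$ with $\theta_1(a^{j+1})=\theta_2(a^j)$. By (5), $\delta(a^j)$ is nondecreasing in $j$. Therefore

$$W(\theta_1(a^{j+1}))=W(\theta_1(a^j))+\delta(a^j)\ge W(\theta_1(a^j))+\delta(a^0)$$

for all $j$, which contradicts the boundedness of $W$. Thus $\delta\le0$. Exchanging the two problems gives $\delta\equiv0$.

It follows that (4) is an equality, so $\theta_2=\theta_1$ on $\theta_1^{-1}(\Theta')$. This set is dense because $\theta_1$ is open. Continuity finishes the proof. □

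### 5.3 Convergence Rate

In Lemmas 3–5, the problem is $(\sigma,\kappa,R_0)$-regular and $\sigma\le\sigma_0$ for a small constant $\sigma_0$. We condition on an initialization with $\|G_0-G^*\|_F\le\rho\sigma$. We fix $G\in\mathcal K$ and put $\Delta=(G^*-G)/\sigma$, so that $\|\Delta\|_F\le2\rho$.

For small $\sigma_0$, the following facts are immediate from the definitions.

- The singular values of $B$ lie in $[1/(2\kappa),2\kappa]$, and $H$ lies within distance $1/(2\kappa)$ of $b^*$.
- For $h\in H$, the box lies in the ball of radius $1/2$ about the origin. Its volume is between $c\sigma^d$ and $C\sigma^d$.
- If $h=h(z)\in U$, first-order optimality gives $\nabla f_z(0)=\sigma\nabla W(h)$. Hence $|f_z|\le C$ and $\|\nabla f_z\|\le C$ on the complex domain in (A4).

For $h=h(z)\in H$, put $Q=B^*B^+$ and $w(v)=\Delta\bar\Psi_h(0,v)$. Then $\theta^*(\Psi_h(u,v))=h+\sigma(Qu+w(v))$, with

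$$\|Q-I\|\le2\kappa\sigma\|\Delta\|_F\le1,\qquad\|w(v)\|\le2\|\Delta\|_F. \tag{6}$$

In particular, $\|Qu+w(v)\|\le R_0-1$ on the cube. The likelihood ratio in (3), viewed as a function on the box, is therefore

$$F_z(u,v):=\frac{L(z;\theta^*(\Psi_h(u,v)))}{L(z;h)}=\exp f_z\big(Qu+w(v)\big). \tag{7}$$

The ideal update direction is

$$\bar D(G)=\sigma^d\int_{h(z)\in H}\mathcal D_{h(z)}(F_z)\,\mathsf S(dz).$$

The next lemma shows that $\mathsf S$ spreads the hypotheses evenly at scale $\sigma$, even if their law is discrete.

**Lemma 3.** *We have $\mathsf S(h\in H)\le C\sigma^{-d}$. For each $\theta\in H$, we have $\mathsf S(z\text{ is informative},\ \|h-\theta\|\le\kappa\sigma)\ge c$.*

*Proof.* Let $\theta\in H$. On $\{\|h-\theta\|\le\kappa\sigma\}$, we have $h\in U$ and

$$dP_\theta/d\mathsf S=\exp f_z((\theta-h)/\sigma)\in[c,C].$$

The second claim now follows from (A5). Moreover, $\mathsf S(\|h-\theta\|\le\kappa\sigma)\le C$. Covering $H$ by $C\sigma^{-d}$ such balls gives the first claim. □

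**Lemma 4.** *There are constants $\mu,C_2>0$ such that*

$$\langle\bar D(G),\Delta\rangle\le-\mu\|\Delta\|_F^2,\qquad\|\bar D(G)\|_F\le C_2\|\Delta\|_F.$$

*In particular, $\bar D(G^*)=0$ exactly.*

*Proof.* By (7) and first-order optimality, with $w=w(v)$,

$$\mathcal D_h(F_z)=\operatorname{avg}_v\Big[e^{f_z(w)}\big(\nabla f_z(w)-\nabla f_z(0)+(Q-I)^\top\nabla f_z(w)\big)\bar\Psi_h(0,v)^\top\Big].$$

By (A4) and (6), its norm is at most $C\|\Delta\|_F$. With Lemma 3, this proves the second inequality.

By concavity, $\langle\nabla f_z(w)-\nabla f_z(0),w\rangle$ is nonpositive. It is at most $-\|w\|^2/\kappa$ if $z$ is informative. Writing $\phi(h)=\operatorname{avg}_v\|\Delta\bar\Psi_h(0,v)\|^2$, we obtain

$$\langle\mathcal D_h(F_z),\Delta\rangle\le-c\,\phi(h)\,\mathbf 1\{z\text{ is informative}\}+C\sigma\|\Delta\|_F^2. \tag{8}$$

Let $H'$ be the ball concentric with $H$ and of half its radius. For small $\sigma_0$ and every $h$,

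$$\sigma^d\,\mathbf 1\{h\in H\}\ge c\int_{H'}\mathbf 1\{\|h-\theta\|\le\kappa\sigma\}\,d\theta.$$

If $\|h-\theta\|\le\kappa\sigma$, then $\phi(h)\ge\phi(\theta)/2-C\sigma^2\|\Delta\|_F^2$. Since also $\phi\ge0$, Fubini's theorem and Lemma 3 give

$$\sigma^d\int_{h\in H,\ z\text{ informative}}\phi(h)\,d\mathsf S\ \ge\ c\int_{H'}\phi(\theta)\,d\theta-C\sigma^2\|\Delta\|_F^2.$$

The affine map $(\theta,v)\mapsto\Psi_\theta(0,v)$ has singular values in $[c,C]$. The image of $H'\times[-1,1]^{m-d}$ therefore contains a ball of radius $c$ inside $\mathcal A$. The integral of $\|\Delta\bar a\|^2$ over such a ball is at least $c\|\Delta\|_F^2$. Hence $\int_{H'}\phi\ge c\|\Delta\|_F^2$.

Integrating (8) now gives $\langle\bar D(G),\Delta\rangle\le-(c-C\sigma)\|\Delta\|_F^2$. It remains to take $\sigma_0$ small. □

**Lemma 5.** *Suppose that $\eta$ is known or that $T\ge\sigma^{-3d}$. For suitable $c_0$ and $C_1$, the statistic $\hat D$ computed at $G$ from a fresh batch satisfies $\hat D=\bar D(G)+X+X'$, where*

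$$\mathbb E\|X\|_F^2\le C/T^2,\qquad\mathbb E[X'\mid X]=0,\qquad\mathbb E\|X'\|_F^2\le Ck^{d+2}/N.$$

*Proof.* **Step 1: the Gram matrix.** If $\bar\eta=\eta$, then (A1) and orthonormality give

$$2c_0\sigma^dI\preceq\Gamma_h\preceq(2c_0)^{-1}\sigma^dI$$

for a small constant $c_0$. Thus (2) holds. In the empirical case, the same bounds hold for $\mathbb E\Gamma_h$.

The orthonormal Legendre polynomials satisfy $P_j^2\le2j+1$ on $[-1,1]$, so $\|\mathbf p\|^2\le(k+1)^{2m}$. In the empirical case, $N\sigma^d\ge T^{1/6}/2$. By the matrix Chernoff inequality, for each fixed $h\in H$, condition (2) fails with probability at most

$$2(k+1)^m\exp\big(-cT^{1/6}/(k+1)^{2m}\big)\le C/T^2. \tag{9}$$

**Step 2: the weights.** Assume (2). By the definition of $\Gamma_h$, every polynomial $F$ in the span of $\mathbf p$ satisfies

$$\int\omega_G(a,h)\,F(\Psi_h^{-1}a)\,\bar\eta(da)=\sigma^d\mathcal D_h(F). \tag{10}$$

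Computing entry by entry also gives $\int\|\omega_G\|_F^2\,d\bar\eta\le c_0^{-1}\sigma^d\sum_i\|\mathcal D_h(\mathbf p_i)\|_F^2$.

For $\mathbf p_i=P_\alpha(u)P_{\alpha'}(v)$, with multi-indices $\alpha$ and $\alpha'$,

$$\mathcal D_h(\mathbf p_i)=\big(\nabla P_\alpha(0)-\sigma\nabla W(h)P_\alpha(0)\big)\operatorname{avg}_v\big[P_{\alpha'}(v)\bar\Psi_h(0,v)^\top\big].$$

By Bessel's inequality, the squared norms of the last factor sum over $\alpha'$ to at most $2$. In one variable, the only nonzero values and derivatives at the origin are given by

$$P_{2i}(0)^2=(4i+1)\binom{2i}i^2 16^{-i},\qquad P_{2i+1}'(0)^2=(4i+3)(2i+1)^2\binom{2i}i^2 16^{-i}.$$

Hence $|P_j(0)|\le C$ and $|P_j'(0)|\le Cj$. Summing over $\alpha$, we obtain

$$\int\|\omega_G(a,h)\|_F^2\,\bar\eta(da)\le C\sigma^dk^{d+2}. \tag{11}$$

The constant function $1$ is an entry of $\mathbf p$, so (2) gives $\bar\eta(\text{box})\le C\sigma^d$. By the Cauchy–Schwarz inequality, $\int\|\omega_G\|_F\,d\bar\eta\le C\sigma^dk^{(d+2)/2}$.

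**Step 3: approximation.** By (6), (7) and (A4), $F_z$ is holomorphic and bounded by $C$ on a complex $c$-neighborhood of the cube. This neighborhood contains a product of Bernstein ellipses. Cauchy's formula in each variable therefore bounds the Chebyshev coefficient of $F_z$ with multi-index $\alpha$ by $Ce^{-c|\alpha|}$.

On $[-1,1]$, the $j$-th Chebyshev polynomial is bounded by $1$ and its derivative by $j^2$. Truncation at degree $k$ in each variable thus approximates $F_z$ and its gradient within $Ce^{-ck}$ on the cube. We apply (10) to this truncation. If (2) holds and $C_1$ is large enough, then

$$\Big\|\int\omega_G(a,h)F_z(\Psi_h^{-1}a)\,\bar\eta(da)-\sigma^d\mathcal D_h(F_z)\Big\|_F\le C\sigma^dk^{(d+2)/2}e^{-ck}\le\frac{C\sigma^d}T. \tag{12}$$

**Step 4: mean and variance.** Let $\mathbb E'$ denote expectation if $\eta$ is known, and conditional expectation given the batch attributes otherwise. In both cases, the summands of $\hat D$ are independent under $\mathbb E'$. By (3) and (7),

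$$\mathbb E'\hat D=\int_{h\in H}\int\omega_G(a,h)\,F_z(\Psi_h^{-1}a)\,\bar\eta(da)\,\mathsf S(dz).$$

Put $X=\mathbb E'\hat D-\bar D(G)$ and $X'=\hat D-\mathbb E'\hat D$. Then $\mathbb E[X'\mid X]=0$. By (12), Lemma 3 and $\|\mathcal D_h(F_z)\|_F\le C$,

$$\|X\|_F\le C/T+C\sigma^d\,\mathsf S\big(h\in H,\ (2)\text{ fails at }h\big).$$

The last term is at most $C$. By (9) and Fubini's theorem, its expectation is at most $C/T^2$. Thus $\mathbb E\|X\|_F^2\le C/T^2$.

Finally, (11), Lemma 3 and $F_z\le C$ give

$$\mathbb E'\|X'\|_F^2\le\frac1N\int_{h\in H}\int\|\omega_G(a,h)\|_F^2\,F_z(\Psi_h^{-1}a)\,\bar\eta(da)\,\mathsf S(dz)\le\frac{Ck^{d+2}}N.\qquad\square$$

These lemmas yield our main upper bound.

**Theorem 6.** *There are $\sigma_0,C_0,C>0$, depending only on $\kappa,d,m$, with the following property. Let the problem be $(\sigma,\kappa,R)$-regular with $R\ge R_0$ and $\sigma\le\sigma_0$. Suppose that $T\ge\sigma^{-3d}$, or that $\eta$ is known and $T\ge C_0\log(1/\sigma)$. Then RMC, given $\sigma$, $\kappa$ and $W$, satisfies*

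$$\mathcal R(\hat\theta)\le2\,\mathbb E\|G_J-G^*\|_F^2\le\frac{C\sigma^2(\log T)^{d+2}}T.$$

*Proof.* We may take $R=R_0$. For small $\sigma_0$, both cases have $T\ge C_0\log(1/\sigma)\ge16$. The first inequality follows from $\|\bar a\|^2\le2$.

**Initialization.** Let $\xi$ be the average of $\|h_t-\theta^*(a_t)\|^2$ over the first $\lceil T/2\rceil$ domains. By (A3), $\mathbb E\xi\le\kappa^2\sigma^2$ and $\operatorname{Var}\xi\le2\kappa^4\sigma^4/T$.

Let $\mathcal E_1$ be the event that the average of $\bar a_t\bar a_t^\top$ over these domains is at least $\lambda_0I$. By the matrix Chernoff inequality, it fails with probability at most $Ce^{-cT}$. Let $\mathcal E_2=\{\xi\le2\kappa^2\sigma^2\}$.

The matrix $G^*$ is feasible for the initial least squares problem. Hence the average of $\|(G_0-G^*)\bar a_t\|^2$ is at most $4\xi$. On $\mathcal E_1$, this gives $\|G_0-G^*\|_F^2\le4\xi/\lambda_0$. In particular, $G^*\in\mathcal K$ on $\mathcal E_1\cap\mathcal E_2$.

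We always have $G_J\in\mathcal K$, so $\|G_J-G^*\|_F\le C$. The event $\mathcal E_1^c$ therefore contributes at most $Ce^{-cT}\le C\sigma^2/T$ to the expected squared error, provided that $C_0$ is large. On $\mathcal E_1\cap\mathcal E_2^c$, we have $\xi-\mathbb E\xi\ge\xi/2\ge\kappa^2\sigma^2$, and so

$$\|G_J-G^*\|_F^2\le C\xi\le C(\xi-\mathbb E\xi)^2/\sigma^2.$$

This event also contributes at most $C\sigma^2/T$.

**Updates.** Condition on an initialization in $\mathcal E_1\cap\mathcal E_2$. Put $\Delta_j=(G^*-G_j)/\sigma$ and $r_j=\mathbb E\|\Delta_j\|_F^2$. Projection is nonexpansive, so $\|\Delta_{j+1}\|_F\le\|\Delta_j+\gamma_j\hat D_j\|_F$.

Choose $j_0\ge2$ so that $\gamma_0\le\min\{1,\mu/(4C_2^2)\}$. Expand the square, apply Lemmas 4 and 5, and use $2\langle\Delta_j,X\rangle\le\frac\mu2\|\Delta_j\|_F^2+\frac2\mu\|X\|_F^2$. This gives

$$r_{j+1}\le(1-\mu\gamma_j)\,r_j+\frac{C\gamma_j}{T^2}+\frac{C\gamma_j^2k^{d+2}}N.$$

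The last term absorbs the middle one, because $\gamma_j\ge c/T$ and $N\le T$. With $i=j+j_0$, multiplying by $i(i-1)$ gives

$$i(i-1)\,r_{j+1}\le(i-1)(i-2)\,r_j+Ck^{d+2}/N.$$

Telescoping and $r_0\le\rho^2$ yield $r_J\le C/J^2+Ck^{d+2}/(NJ)$. Since $N,J\ge c\sqrt T$, we conclude that $r_J\le C(\log T)^{d+2}/T$. □

The assumptions hold for standard source learners.

**Corollary 7.** *Assume (A1) and (A2). Let each source fit a well-specified logistic, Poisson or unit-variance Gaussian regression to $n$ independent examples. Let the covariates have a common unknown law with $\|x\|\le1$ and $\mathbb E[xx^\top]\succeq\lambda I$, where $\lambda>0$. Let $\Theta$ be compact and convex and contain the $1$-neighborhood of $\theta^*(\mathcal A)$. Let $W$ be differentiable with $\|\nabla W\|\le\kappa\sqrt n$ on $\Theta$. Then, for every $n\ge n_0$ and $T\ge n^{3d/2}$, RMC with suitable constants satisfies*

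$$\mathcal R(\hat\theta)\le\frac{C(\log T)^{d+2}}{nT}.$$

*If $\eta$ is known, $T\ge C\log n$ suffices. The constants $n_0$ and $C$ depend only on $\kappa,d,m,\lambda$ and the diameter of $\Theta$.*

*Proof.* We verify regularity with $\sigma=n^{-1/2}$, after enlarging $\kappa$ by an amount that does not depend on $R$. Constants may depend on the quantities just listed.

Let $A(s)$ be $\log(1+e^s)$, $e^s$ or $s^2/2$, according to the model. If $h\in U\subset\theta^*(\mathcal A)$ and $\sigma R\le1$, then

$$\nabla^2f_z(u)=-\frac1n\sum_iA''\big(x_i^\top(h+\sigma u)\big)\,x_ix_i^\top.$$

The function $A$ is holomorphic on $|\operatorname{Im}s|<\pi$, and $A''>0$ on the real line. This gives (A4).

Except with probability $Ce^{-cn}$, we have $\frac1n\sum_ix_ix_i^\top\succeq\lambda I/2$. On this event, $\log L$ is $cn$-strongly concave on $\Theta$. Comparing the objective in (1) at $h$ and at the true parameter $\theta$ gives

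$$\|h-\theta\|\le C\big(\|\nabla\log L(Z;\theta)\|+\sqrt n\big)/n.$$

The score is a sum of $n$ independent centered vectors with bounded fourth moments, so its fourth moment is $O(n^2)$. As $\Theta$ is bounded, (A3) follows.

Strong concavity and Markov's inequality give (A5) for large $\kappa$ and $n\ge n_0$. Now take $R=R_0$ and apply Theorem 6. □

### 5.4 Lower Bounds

**Theorem 8.** *Let $\kappa\ge\kappa_0(d,m)$, $R\ge1$, $\sigma\le1/(2\kappa^2)$ and $T\ge2$. There is $c=c(d,R)>0$ such that the following hold, even if $\eta$ is known.*

*(a) Every estimator based on $(a_t,h_t)_{t\le T}$ has risk at least $c\,\sigma^2(\log T)^{d+2}/T$ on some $(\sigma,\kappa,R)$-regular problem with $W=0$.*

*(b) Let $d\ge2$, let the hypotheses be linear, and let $x'$ be the first coordinate vector $e_1$. Every fixed-input method has mean squared error at least $c\sigma^2$ at $x'$ on some regular problem with $W=0$.*

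*(c) Every estimator has worst-case risk at least $c\sigma^2$ after any one of the following changes: (i) (A2) is dropped; (ii) the covariate law may depend on $a$, with (A3)–(A5) holding for each $a$; (iii) $W$ is unknown.*

*Proof.* We compare two problems whose attribute maps differ by a constant vector $\delta$. If the laws of the observations have total variation distance at most $1/2$, Le Cam's two-point argument [22] gives worst-case risk at least $\|\delta\|^2/8$.

Throughout, $\eta$ is uniform and $\Theta=\mathbb R^d$. The *baseline* problem has $W=0$ and $Z=\theta+\sigma\zeta$, where $\zeta$ has the standard normal density $\varphi$. Thus $h=Z$. Its attribute map $\theta_0(a)$ consists of the first $d$ coordinates of $a$. It is regular for $\kappa\ge\kappa_0$.

**A perturbed problem.** Let $q$ be an entire function that is real on $\mathbb R^d$, odd in its first variable and even in the others. Suppose that $|q|\le\varepsilon_0(d)$ on $\{\max_j|\operatorname{Im}y_j|\le1\}$. For small $\varepsilon_0$, Cauchy's estimates show that $g=\log(1+q)$ satisfies $\|\nabla g\|\le1$ and $\|\nabla^2g\|\le1/2$ on $\{\max_j|\operatorname{Im}y_j|\le1/2\}$.

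By oddness, $r=\varphi\cdot(1+q)$ is a probability density. It is strongly log-concave, and its mode $y^*$ solves $y^*=\nabla g(y^*)$. By symmetry, $y^*$ is a multiple of $e_1$. Since $\|\nabla g(0)\|\le\frac32\|y^*\|$ and $q(0)=0$,

$$\tfrac23|\partial_1q(0)|\le\|y^*\|\le1. \tag{13}$$

Define $L(z;\theta)=\sigma^{-d}\,r\big(y^*+(z-\theta)/\sigma\big)$ and $\theta_1=\theta_0+\sigma y^*$. Then $h=Z$ and $f_z(u)=\log r(y^*-u)-\log r(y^*)$. The bounds on $g$, together with $r\le2\varphi$, show that this problem is regular.

Given $a_t$, the vector $(h_t-\theta_0(a_t))/\sigma$ has density $r$ in this problem and density $\varphi$ in the baseline.

**(a)** Write $\operatorname{sinc}s=\sin(s)/s$, and take

$$q(y)=\varepsilon\sin(\beta y_1)\prod_{j=1}^d\operatorname{sinc}(\beta y_j),\qquad\beta=\frac{\log T}{4(d+1)},\qquad\varepsilon=\frac{c_1\beta^{d/2}}{\sqrt T}.$$

On the strip, $|q|\le\varepsilon e^{(d+1)\beta}=c_1\beta^{d/2}T^{-1/4}$. For small $c_1(d)$, this is at most $\varepsilon_0$ for all $T\ge2$.

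The Kullback–Leibler divergence between the two samples is at most

$$T\int\varphi q^2\le T\varepsilon^2(\pi/\beta)^d=c_1^2\pi^d\le1/2.$$

Pinsker's inequality bounds the total variation distance by $1/2$. By (13), $\|\delta\|^2\ge\frac49\sigma^2\varepsilon^2\beta^2\ge c\,\sigma^2(\log T)^{d+2}/T$.

**(b)** Take $q(y)=\varepsilon\sin(y_1)(\cos y_2-e^{-1/2})$ with a small constant $\varepsilon(d)$. A standard normal variable $\zeta_2$ has $\mathbb E\cos\zeta_2=e^{-1/2}$, so the first marginal of $r$ is exactly standard normal. Hence $(a_t,e_1^\top h_t)$ has the same law in both problems. By (13), the true predictions at $e_1$ differ by at least $c\sigma$.

**(c)(i)** Replace the last coordinate of $\theta_0$ by zero. The second problem has the same first $d-1$ coordinates as the baseline. Its last coordinate is an independent experiment, defined as follows.

Let $K(s)=s+\varepsilon\cos s$. Let $r$ now be the density of $K(\zeta_d)$, so that $r(K(s))=\varphi(s)/K'(s)$. The logarithmic derivative of the right-hand side is

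$$-s+\frac{\varepsilon\cos s}{1-\varepsilon\sin s}.$$

For small $\varepsilon$, it is strictly decreasing and has a unique zero $s^*\in(0,2\varepsilon)$. Thus $K(s^*)$ is the unique mode of $r$.

When the last parameter coordinate is $\sigma s$, the source observes

$$Y=K(s)-K(s^*)+K(\zeta_d).$$

The likelihood $r(Y-K(s)+K(s^*))$ is maximized at $\hat s=K^{-1}(Y)$. At $s=s^*$, we have $\hat s=\zeta_d$. Hence the attribute map $\theta_1=\theta_0+\sigma s^*e_d$ produces exactly the baseline law of $(a_t,h_t)$.

It remains to check (A3)–(A5). For small $\varepsilon$, we have $|\hat s-s|\le2|\zeta_d-s^*|$. The last coordinate contributes to $f_z$ the term

$$\log r\big(K(s^*)+K(\hat s)-K(\hat s+u_d)\big)-\log r(K(s^*)).$$

As $\varepsilon\to0$, $K$ tends to the identity uniformly on each horizontal strip. By the contraction principle, $K^{-1}$ extends holomorphically to any given strip for small $\varepsilon$, and also tends to the identity there. The displayed term therefore converges to $-u_d^2/2$, uniformly over real $\hat s$ and complex $|u_d|\le R+2$.

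By Cauchy's estimates, for a fixed small $\varepsilon(R)$, its second derivative is within $1/2$ of $-1$ on $|u_d|\le R+1$. This gives (A3)–(A5).

**(c)(ii)** Keep the original spanning map $\theta_0$. Add to the dataset a covariate $x$ equal to the last coordinate of $\theta_0(a)$. Use the experiment of (i), writing the last parameter coordinate as $x+\sigma s$. Conditions (A3)–(A5) hold for each $x$. Again, $\theta_0+\sigma s^*e_d$ produces the baseline law.

**(c)(iii)** Use the baseline likelihood with $\theta_1=\theta_0+\sigma e_1$ and $W(\theta)=e_1^\top\theta/\sigma$. Then $h=Z-\sigma e_1$ and $f_z(u)=u_1-u^\top u/2$. This problem is regular and produces the baseline law. □

In the parameter range common to Theorems 6 and 8, the minimax risk over regular problems is therefore

$$\Theta\!\left(\frac{\sigma^2(\log T)^{d+2}}T\right).$$

The logarithmic factor can arise solely from withholding the data. In part (a), add a binary covariate that selects one of the two location families. The two problems then share one known conditional likelihood, and differ only in $\theta^*$ and the covariate law. The lower bound is unchanged. A learner with the data sees the covariate, subtracts the known noise mean, and obtains the parametric rate $\sigma^2/T$ by least squares.

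Parts (b) and (c) are also tight. The initialization argument in Theorem 6 uses only (A1) and (A3). It shows that constrained least squares, applied to $h_t$ or to $e_1^\top h_t$, has risk $O(\sigma^2)$ for $T\ge C_0\log(1/\sigma)$. This completes Table 1.

## 6 Conclusions

For well-specified likelihood-based sources with a known regularizer and attribute-independent covariates, spanning attributes remove the error floor of source hypothesis transfer. We proved identifiability under topological assumptions, and determined the minimax rate for regular likelihoods and affine attribute maps. For $d\ge2$, attaining that rate requires more of each hypothesis than its value at the test input.

The results are theoretical, and we report no experiments. Our constants, including $n_0$, may grow rapidly with the dimensions, and we give no rate for nonlinear attribute maps. The lower bounds use location-type experiments within the regular class. Whether a particular model, such as logistic regression, allows a smaller power of $\log T$ remains open. So do the effects of misspecification and of domain-specific random effects, which appear in the incidental parameter problem [14] and in meta-regression [12]. The regime where $d$ grows with $n$, in which averaging is known to lose accuracy [15], is also not covered.
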